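# Optimal Binary Classification by Rate Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Khim (2022) showed that, under any performance measure that rewards correcting errors, every binary classifier is matched or outperformed by a stochastic threshold of the regression function. Their result holds for all data distributions, and their proof is a variational argument spread over five lemmas. This paper proves the full theorem with one quantile and one pointwise inequality. We compare a classifier with the threshold rule that predicts the positive class equally often. Their confusion matrices then have the same row and column sums, so only one entry needs to be compared. The inequality is the classical one of Neyman and Pearson, but with this comparison it needs no likelihood ratio and has no exceptional cases.

## 1 Introduction

When one class is rare, classifiers are usually judged by precision, recall, $F_\beta$ scores, or other functions of the confusion matrix. Statistical guarantees under such measures need a benchmark to play the role that the Bayes classifier plays for accuracy. Singh and Khim (2022, Theorem 3) supplied one: for every monotone measure and every distribution, it suffices to threshold the regression function and toss a biased coin at the threshold.

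Their proof is much more involved than this statement suggests. They attribute its complexity to allowing arbitrary distributions, under which the regression function may have atoms.

This paper shows that this generality costs very little. Section 4 states the theorem, and Appendix A proves it in three short paragraphs from the definitions and elementary properties of probability. The threshold constructed does not depend on the performance measure, and it preserves the rate of positive predictions. As a by-product, Section 4.3 gives conditions under which an optimal classifier exists and under which all optimal classifiers are thresholds.

## 2 Related Work

We first review earlier proofs of threshold optimality and then the sources of the ideas used here.

### 2.1 Optimal Classifiers under General Performance Measures

Koyejo et al. (2014), Narasimhan et al. (2014), and Yan et al. (2018) established threshold optimality for broad families of measures under continuity assumptions on the distribution. Della Vecchia (2026) gives a direct derivation for linear-fractional measures, assuming that the class probability has a bounded density.

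To our knowledge, the only published proof for all monotone measures and all distributions is that of Singh and Khim (2022, Lemmas 18–22). It conditions the classifier on the regression function and passes to a problem with a constraint on false positives. One perturbation argument then makes a solution monotone, and a second makes it a threshold.[^1] None of these steps is needed below.

[^1]: Their Lemma 20 asserts that every nonzero measure on $[0,1]$ charges all the intervals $(z-\epsilon,z)$, $\epsilon>0$, for some $z$. As stated, this fails for a point mass. Appendix A shows that the theorem itself is unaffected.

### 2.2 Classification under a Rate Constraint

The ingredients of our proof are classical. The pointwise inequality is that of Neyman and Pearson (1933), and splitting an atom by randomization is standard in testing (Lehmann and Romano, 2005, Theorem 3.2.1). The version with fixed total mass is known in analysis as the bathtub principle (Lieb and Loss, 2001, Theorem 1.14).

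In classification, Clémençon and Vayatis (2007, Proposition 1) showed that thresholding minimizes the error probability at a fixed rate of positive predictions. Tasche (2016) matched rates to optimize $F_\beta$ scores and minimax error under continuity assumptions. Benger and Ligett (2026) use fixed-rate thresholds for finitely valued scores.

The closest work is Tasche (2018, Theorem 2.4 and Remark 2.5). He allows atoms and shows that a randomized threshold minimizes every cost-weighted error at a fixed rate. He does not consider general monotone measures, but outside some degenerate cases his result implies the theorem of Singh and Khim. This is the shortest route to the theorem that we can assemble from the literature. Our proof uses the same threshold and shortens the argument, as detailed in Section 4.2.

## 3 Setup and Notation

Let $\mathcal X$ be any measurable space, and let $(X,Y)$ have any distribution on $\mathcal X\times\{0,1\}$. Fix a measurable version $\eta:\mathcal X\to[0,1]$ of the true *regression function* $\eta(x)=\mathbb P[Y=1\mid X=x]$. Inside $\mathbb E$ and $\mathbb P$, functions on $\mathcal X$ are evaluated at $X$. Write $\pi=\mathbb E[\eta]$.

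We identify a *stochastic classifier* with the measurable function $f:\mathcal X\to[0,1]$ giving its probability of predicting class 1. Its *rate* is $\mathbb E[f]$. Its true positive, false positive, false negative, and true negative probabilities are

$$
\mathrm{TP}_f=\mathbb E[\eta f],\quad
\mathrm{FP}_f=\mathbb E[(1-\eta)f],\quad
\mathrm{FN}_f=\mathbb E[\eta(1-f)],\quad
\mathrm{TN}_f=\mathbb E[(1-\eta)(1-f)].
$$

## 4 Optimal Classification by Rate Matching

We recall the two definitions of Singh and Khim before stating their theorem.

### 4.1 Confusion Matrix Measures (CMMs)

Let $\mathcal C$ be the set of nonnegative $2\times2$ matrices whose entries sum to 1. By linearity, a classifier $f$ of rate $a$ has *confusion matrix*

$$
C_f:=\begin{bmatrix}\mathrm{TN}_f&\mathrm{FP}_f\\ \mathrm{FN}_f&\mathrm{TP}_f\end{bmatrix}
=\begin{bmatrix}1-\pi-a+\mathrm{TP}_f& a-\mathrm{TP}_f\\ \pi-\mathrm{TP}_f&\mathrm{TP}_f\end{bmatrix}\in\mathcal C. \tag{1}
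$$

**Definition 1 (Confusion Matrix Measure).** A *CMM* is a function $M:\mathcal C\to\mathbb R$ such that

$$
M\left(C+\begin{bmatrix}\epsilon_1&-\epsilon_1\\-\epsilon_2&\epsilon_2\end{bmatrix}\right)\ge M(C)
$$

whenever $\epsilon_1,\epsilon_2\ge0$ and both arguments of $M$ lie in $\mathcal C$.

No continuity, convexity, or strict monotonicity of $M$ is assumed.

### 4.2 The Generalized Bayes Classifier

**Definition 2 (Regression-Thresholding Classifier).** An *RTC* is a classifier of the form

$$
g_{t,p}=1\{\eta>t\}+p\cdot1\{\eta=t\},\qquad t,p\in[0,1].
$$

The following is Theorem 3 of Singh and Khim (2022), with the additional conclusions that the RTC preserves the rate and serves all CMMs at once.

**Theorem 3.** *Every stochastic classifier $f$ admits an RTC $g$ of the same rate such that $M(C_g)\ge M(C_f)$ for every CMM $M$. Consequently, a CMM that attains its maximum over stochastic classifiers attains it at an RTC.*

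The proof is in Appendix A. In words, we place the threshold so that $g$ predicts class 1 as often as $f$ does. Passing from $f$ to $g$ withdraws positive predictions where $\eta\le t$ and adds an equal mass of them where $\eta\ge t$. This cannot lower $\mathrm{TP}$, and by Eq. (1), both kinds of error fall by exactly the amount that $\mathrm{TP}$ rises.

**Comparison with the Neyman–Pearson route.** One could instead match false positive probabilities, as Singh and Khim's reduction suggests, and reproduce the textbook proof of the Neyman–Pearson lemma. The quantile must then be taken under the measure $(1-\eta)\,dP_X$, which does not see the set $\{\eta=1\}$. The pointwise inequality yields only

$$
(1-t)(\mathrm{TP}_g-\mathrm{TP}_f)\ \ge\ t\,(\mathrm{FP}_g-\mathrm{FP}_f)=0,
$$

which says nothing at $t=1$. The next example shows that this case needs separate care.

**Example 4.** Let $\eta(X)$ equal 0 or 1 with probability $1/2$ each, and let $f=\eta$. The RTC $g_{1,0}\equiv0$ has the same false positive probability as $f$, namely 0. Yet $f$ makes no errors, while $g_{1,0}$ misses every positive.

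When rates are matched, the factor $1-t$ does not appear, and *every* RTC with the right rate works.

**Comparison with the cost-sensitive route.** Tasche (2018) expands a cost-weighted error using the splitting $f=fg+f(1-g)$, bounds the two resulting terms separately, and distinguishes three positions of the threshold relative to the cost ratio. His statement excludes rates 0 and 1, priors 0 and 1, and labels determined by the features, so these cases must be added to obtain Theorem 3. Eq. (1) makes the costs unnecessary, one inequality replaces the splitting and the three cases, and nothing is excluded. This saving is smaller than the saving over the original proof: it streamlines the same classical idea.

Apart from the inequality, our proof only chooses $t$, by a passage to the limit, and $p$, by interpolation. The parameter $p$ is indispensable (Singh and Khim, 2022, Example 4). Some passage to the limit is also indispensable, because linearity and positivity of expectation alone do not imply the theorem.

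**Example 5.** Let $\mathcal X=\{2,3,\dots\}$ and $\eta(n)=1/2+1/n$. Replace $\mathbb E$ by the limit along a free ultrafilter, which is a finitely additive expectation, and consider the CMM $M=\mathrm{TP}\cdot\mathrm{TN}$. If $t\le1/2$, then $g_{t,p}\equiv1$ and $\mathrm{TN}=0$. If $t>1/2$, then $g_{t,p}(n)=0$ for all large $n$, and $\mathrm{TP}=0$. Thus every RTC scores 0, whereas $f\equiv1/2$ scores $1/16$.

### 4.3 Existence and Form of Optimal Classifiers

Singh and Khim set aside the question of when a maximizer exists. It need not: if $\eta\equiv1/2$, the CMM $\mathrm{TP}\cdot1\{\mathrm{FP}<1/4\}$ has supremum $1/4$, which is not attained. Rate matching reduces the question to maximizing a function on $[0,1]$. We prove the following in Appendix B.

**Corollary 6.** *Let $M$ be a CMM.*

*(a) If $M$ is upper semicontinuous on the matrices in $\mathcal C$ with $\mathrm{FN}+\mathrm{TP}=\pi$, then some RTC maximizes $M(C_f)$ over all stochastic classifiers $f$.*

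*(b) Suppose the inequality in Definition 1 is strict whenever $\epsilon_1=\epsilon_2>0$. Then for every maximizer $f$ there is a $t\in[0,1]$ such that $f=1\{\eta>t\}$ almost surely on $\{\eta\ne t\}$.*

These are the counterparts of two classical facts about testing: the attainable pairs of error probabilities form a compact set, and most powerful tests must be thresholds (Lehmann and Romano, 2005, Section 3.2).

## 5 Conclusions

The optimality of stochastic thresholds follows from comparing each classifier with the threshold of the same rate. Atoms of the regression function cost one linear interpolation, and no variational argument is required.

The proof uses Definition 1 only with $\epsilon_1=\epsilon_2$. It therefore covers any measure that is nondecreasing in $\mathrm{TP}$ at fixed row and column sums, a weak form of the TP monotonicity of Natarajan et al. (2015). For example, the theorem still holds if an arbitrary penalty on the rate is added to a CMM.

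## Appendix A. Derivation of the Rate-Matched Classifier

This appendix contains the whole proof of the main theorem, which we restate first.

**Theorem 3.** *Every stochastic classifier $f$ admits an RTC $g$ of the same rate such that $M(C_g)\ge M(C_f)$ for every CMM $M$. Consequently, a CMM that attains its maximum over stochastic classifiers attains it at an RTC.*

*Proof.* Let $a=\mathbb E[f]$ and $t=\inf\{s\ge0:\mathbb P[\eta>s]\le a\}$. Then $t\in[0,1]$, since $\mathbb P[\eta>1]=0$. The nonincreasing function $s\mapsto\mathbb P[\eta>s]$ is at most $a$ for $s>t$ and at least $a$ for $s<t$ (it equals 1 for $s<0$). Letting $s\downarrow t$ and $s\uparrow t$ gives

$$
\mathbb P[\eta>t]\le a\le\mathbb P[\eta\ge t].
$$

As $p$ runs from 0 to 1, $\mathbb E[g_{t,p}]$ runs linearly between these two bounds. So some $g=g_{t,p}$ has rate $a$.

Where $\eta>t$ we have $g=1\ge f$, and where $\eta<t$ we have $g=0\le f$. Hence $(\eta-t)(g-f)\ge0$ everywhere. Since $\mathbb E[g-f]=0$,

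$$
\epsilon:=\mathrm{TP}_g-\mathrm{TP}_f=\mathbb E[\eta(g-f)]=\mathbb E[(\eta-t)(g-f)]\ge0. \tag{2}
$$

Because the rates agree, Eq. (1) gives

$$
C_g=C_f+\begin{bmatrix}\epsilon&-\epsilon\\-\epsilon&\epsilon\end{bmatrix},
$$

so $M(C_g)\ge M(C_f)$ by Definition 1. If $f$ is a maximizer, then so is $g$. ∎

## Appendix B. Existence and Form of Optimal Classifiers

*Proof of Corollary 6.* (a) For each $a\in[0,1]$, fix an RTC $h_a$ of rate $a$, as constructed in Appendix A. That construction depends on $f$ only through $a$, so $M(C_{h_a})\ge M(C_f)$ for every $f$ of rate $a$.

Any two RTCs are pointwise comparable. Indeed, if $t<t'$, then

$$
g_{t',p'}\le1\{\eta\ge t'\}\le1\{\eta>t\}\le g_{t,p},
$$

and RTCs with the same $t$ are ordered by $p$. Therefore $\mathbb E|h_a-h_b|=|a-b|$. Each entry of $C_{h_a}-C_{h_b}$ has the form $\pm\mathbb E[w(h_a-h_b)]$ with $w\in\{\eta,1-\eta\}$, so its absolute value is at most $|a-b|$.

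It follows that $a\mapsto M(C_{h_a})$ is upper semicontinuous on $[0,1]$ and attains its maximum at some $a^*$. The RTC $h_{a^*}$ is then optimal among all stochastic classifiers.

(b) Apply the proof of Theorem 3 to a maximizer $f$. If $\epsilon>0$, then $M(C_g)>M(C_f)$, which is impossible. So $\epsilon=0$, and the nonnegative integrand $(\eta-t)(g-f)$ in Eq. (2) vanishes almost surely. Thus $f=g=1\{\eta>t\}$ almost surely on $\{\eta\ne t\}$. ∎
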